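# Sub∗ Functions and Polynomial-Time Lattice Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let ∗ be a binary operation with positive partial derivatives on a compact interval, and let f be a sub∗ function on the lattice of subsets of an n-element set. If ∗ is associative, a change of scale makes f subadditive (submodular), so f can be minimized in polynomial time. This paper shows that associativity is not needed. Suppose that ∗ is commutative and four times continuously differentiable, or that ∗ is continuously differentiable with unequal partial derivatives at each point of the diagonal. Then a deterministic algorithm finds an exact minimizer of f with polynomially many arithmetic operations and evaluations of f and of one scale function determined by ∗. The degree of the polynomial depends on ∗, but $O(n^7)$ evaluations suffice if single elements change f by little. The result cannot be obtained by rescaling f. For each analytic commutative ∗ with positive partial derivatives, other than addition in disguise, some sub∗ function on the subsets of a five-element set is not subadditivizable.

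*Keywords.* Lattice programming. Sub∗, subextremal, subadditive, submodular and subadditivizable functions. Polynomial-time algorithms. Nonassociative operations.

## 1. Introduction

Subadditive functions on a lattice have two attractive features. Their minimizers move monotonically with the constraints, and on the lattice of subsets of a finite set their minimizers can be computed efficiently. The first feature has little to do with addition. In 1969 Veinott called a function f *sub∗* if

$$f(s\vee\sigma)*f(s\wedge\sigma)\le f(s)*f(\sigma)$$

for all s and σ, and he showed that the monotonicity persists for every strictly increasing operation ∗. Li Calzi and Veinott (1992) traced this to the fact that such functions are lattice-subextremal, or quasisubmodular in the language of Milgrom and Shannon (1994). This paper asks whether the second feature also persists.

Grötschel, Lovász and Schrijver (1981) gave the first polynomial algorithm for minimizing a subadditive set function. Schrijver (2000) and Iwata, Fleischer and Fujishige (2001) gave combinatorial ones. These algorithms rest on the polyhedral theory of Edmonds (1970), which is obtained by adding instances of the subadditive inequality and cancelling terms. Li Calzi and Veinott showed that for three classes of associative or medial operations, sub∗ functions are *subadditivizable*, i.e., become subadditive after a strictly increasing change of scale. The known algorithms then apply. For other operations, such as the logarithmic or the arithmetic-geometric mean, cancellation is unavailable and no polynomial algorithm seems to have been known.

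Other weakenings of subadditivity have been studied. Murota and Shioura (2003) and Fujishige and Mizutani (2026) characterize the minimizers of ordinally submodular functions, but their criterion involves exponentially many sets. El Halabi and Jegelka (2020) minimize approximately a class of functions built from differences that decrease up to constant factors, and show that exact minimization in that class needs exponentially many evaluations. Fox and Woodruff (2026) minimize symmetric submodular functions from comparisons alone.

The main result here, Theorem 9, is an exact polynomial algorithm for sub∗ functions on the lattice of subsets of a finite set. It covers each operation with positive partial derivatives on a compact interval that is either commutative and $C^4$, or $C^1$ with unequal partial derivatives along the diagonal. The degree of the polynomial depends on the operation.

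The proof rests on a comparison of two orders of magnitude. Let δ be the largest change of the function between adjacent members of a sublattice. In a suitable scale, the linear inequalities that minimizers of a subadditive function satisfy remain true with relative errors of order $\delta^2$. On the other hand, there is always a gap of order δ from which to deduce something about the minimizers. A weighted sum of the inexact inequalities then yields an exact conclusion.

Two ingredients are borrowed. The outer loop, which shrinks a sublattice by one implication at a time, follows Iwata, Fleischer and Fujishige (2001). The reduction to small δ adapts a decomposition of bounded submodular functions due to Gupta, Hardt, Roth and Ullman (2013).

Section 2 introduces nearly subadditive functions and gives the algorithm for them. Section 3 shows that sub∗ functions for the above operations are nearly subadditive after rescaling. It also proves, for analytic commutative operations, a converse to the representation results of Li Calzi and Veinott. Whether all lattice-subextremal functions can be minimized in polynomial time is not settled here.

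## 2. Nearly Subadditive Functions and Their Minimization

Let V be a set of $n\ge1$ elements and $2^V$ the lattice of its subsets. Functions on $2^V$ are given by an evaluation oracle. Arithmetic operations and comparisons of real numbers have unit cost. The words increasing and decreasing are used in the weak sense.

**Nearly Subadditive Functions.** Suppose $F:2^V\to[0,1]$. For an ordered pair $(X,Y)$ of subsets of V, put

$$a=F(Y)-F(X\cap Y),\qquad a'=F(X\cup Y)-F(X),\qquad b=F(X)-F(X\cap Y).$$

Thus F is subadditive if and only if $a'\le a$ for all pairs. Fix constants $\Gamma\ge1$ and $K>0$. Call F *nearly subadditive* if for all pairs

$$a'\le\max(\Gamma a,\ a/\Gamma) \tag{1}$$

and

$$a'\le a+K|ab|(a^2+b^2)\quad\text{whenever } b\le0. \tag{2}$$

Throughout this section F is nearly subadditive and $W\equiv2\Gamma+1$.

**Lemma 1. Bounded Variation.** *If $C_0\subset\dots\subset C_m$ and $x_i=F(C_i)-F(C_{i-1})$, then $\sum_i|x_i|\le W$.*

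*Proof.* Let $Y_i$ be the union of $C_0$ and the sets $C_j\setminus C_{j-1}$ with $j\le i$ and $x_j>0$. If $x_i>0$, then (1) for the pair $(C_{i-1},Y_i)$ gives $x_i\le\Gamma(F(Y_i)-F(Y_{i-1}))$. Otherwise $Y_i=Y_{i-1}$. Hence the positive $x_i$ sum to at most Γ. Since $\sum_ix_i\ge-1$, the negative ones sum to at least $-\Gamma-1$. ∎

**Blocks and Mesh.** Let L be a nonempty sublattice of $2^V$ with least member ⊥ and greatest member ⊤. We use Birkhoff's representation of L. The set $\top\setminus\bot$ splits into *blocks*, two elements being in the same block if no member of L separates them. Write $D\preceq D'$ if each member of L containing the block $D'$ contains the block D. Then the members of L are the unions of ⊥ with down-closed sets of blocks, and one member covers another exactly when it is obtained by adding one block.

Denote by $D^{\downarrow}$ the least member containing D and by $D^{\uparrow}$ the greatest member disjoint from D. Both $D^{\downarrow}\setminus D$ and $D^{\uparrow}\cup D$ belong to L. We store L as a list of *conditions* of the forms "$e\in X$", "$e\notin X$" and "$e\in X$ implies $e'\in X$". The objects just defined are then computable in $O(n^3)$ operations.

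The *mesh* of L is the largest value of $|F(Y)-F(X)|$ for which Y covers X in L, and is zero if L is a singleton. Let $\eta(L)$ be the largest of zero and the numbers

$$F(D^{\downarrow})-F(D^{\downarrow}\setminus D)\qquad\text{and}\qquad F(D^{\uparrow})-F(D^{\uparrow}\cup D),$$

where D ranges over the blocks.

**Lemma 2. Bounding the Mesh.** *Suppose $A\subseteq X\subseteq B$, the set D is disjoint from B, and $c\ge0$. If $F(A\cup D)-F(A)\le c$ and $F(B)-F(B\cup D)\le c$, then $|F(X\cup D)-F(X)|\le\Gamma c$. In particular, the mesh of L is at most $\Gamma\eta(L)$.*

*Proof.* Put $x=F(X\cup D)-F(X)$. By (1) for $(X,A\cup D)$, we have $x\le\Gamma c$. If $x<0$, then (1) for $(B,X\cup D)$ gives $-c\le x/\Gamma$. For the last assertion take $A=D^{\downarrow}\setminus D$ and $B=D^{\uparrow}$. ∎

An *interval* of $2^V$ consists of all sets lying between two given nested sets. The next proof adapts that of Gupta, Hardt, Roth and Ullman (2013).

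**Lemma 3. Covering by Intervals of Small Mesh.** *Suppose $\delta>0$ and $k=\lfloor\Gamma/\delta\rfloor$. With $O(n(n+1)^{2k})$ evaluations one can list at most $(n+1)^{2k}$ intervals of mesh at most δ whose union is $2^V$.*

*Proof.* Put $c=\delta/\Gamma$. For sets A and Z with at most k elements each, let

$$A'=\{e\notin A: F(A\cup\{e\})-F(A)>c\},$$

$$Z'=\{e\notin Z: F(V\setminus(Z\cup\{e\}))-F(V\setminus Z)>c\}.$$

List the interval of sets that contain $A\cup Z'$ and are disjoint from $Z\cup A'$, provided it is nonempty. If X and $X\cup\{e\}$ are distinct members, Lemma 2 applies with $D=\{e\}$ and $B=V\setminus(Z\cup\{e\})$. So the mesh is at most δ.

Now suppose $R\subseteq V$. Start with $A=\emptyset$ and add to A an element of $R\cap A'$ as long as there is one. Each addition raises $F(A)$ by more than c, so there are at most k additions. At the end $A\subseteq R$ and $R\cap A'=\emptyset$. Dually, there is a set Z of at most k elements with $Z\cap R=\emptyset$ and $Z'\subseteq R$. The corresponding interval contains R. ∎

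**Inequalities for Minimizers.** When b is large, (2) allows a large relative error. The next result avoids this by applying (2) many times with small b.

**Lemma 4. Nearly Decreasing Differences.** *Let M be a sublattice of mesh at most δ, where $2K\delta^2\le1$. Suppose $X\subseteq Y$ are in M and $\ell\equiv F(X)-F(Y)\ge0$. Suppose also that D is a block of M disjoint from Y and $X\cup D\in M$. Then, with $x=F(X\cup D)-F(X)$,*

$$F(Y\cup D)-F(Y)\le x+4K\delta^2\ell|x|.$$

*Proof.* Fix a maximal chain of M from X to Y and put $X_0=X$. As long as $F(X_j)>F(Y)+\delta$, let $X_{j+1}$ be the first later member of the chain with a smaller value than $X_j$. Its predecessor has value at least $F(X_j)$, so $F(X_{j+1})\ge F(X_j)-\delta>F(Y)$. When $F(X_j)\le F(Y)+\delta$, append Y as the last term. The numbers $b_j=F(X_j)-F(X_{j-1})$ lie in $[-\delta,0]$, and $\sum_j|b_j|=\ell$.

Put $a_j=F(X_j\cup D)-F(X_j)$. Since $X_j\cup D$ covers $X_j$ in M, we have $|a_j|\le\delta$. By (2) for $(X_j,X_{j-1}\cup D)$,

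$$a_j\le a_{j-1}+\epsilon_j|a_{j-1}|,\qquad \epsilon_j\equiv2K\delta^2|b_j|.$$

The $\epsilon_j$ sum to $\epsilon\equiv2K\delta^2\ell\le1$, so each map $t\mapsto t+\epsilon_j|t|$ is increasing. Hence, if $x\ge0$, the last $a_j$ is at most $x\prod_j(1+\epsilon_j)\le x(1+2\epsilon)$. If $x<0$, it is at most $x\prod_j(1-\epsilon_j)\le x(1-\epsilon)$. ∎

**Lemma 5. Inequalities for Minimizers.** *Let M be a sublattice of mesh at most δ, where $\kappa\equiv4KW\delta^2\le1$, and let R minimize F over M. Suppose $C_0,\dots,C_m\in M$, where $C_i$ is obtained from $C_{i-1}$ by adding the block $D_i$. Put $x_i=F(C_i)-F(C_{i-1})$.*

1° *If $C_0\subseteq R$, then $\sum_{i:\,D_i\cap R=\emptyset}(x_i+\kappa|x_i|)\ge0$.*

2° *If $R\subseteq C_m$, then $\sum_{i:\,D_i\subseteq R}(-x_i+\kappa|x_i|)\ge0$.*

*Proof.* Put $\ell_i=F(C_i)-F(R\cup C_i)$. Since $F(R)\le F(R\cap C_i)$, (1) for $(C_i,R)$ shows that $0\le\ell_i\le1$. Put $y_i=F(R\cup C_i)-F(R\cup C_{i-1})$. If $D_i\subseteq R$, then $y_i=0$. Otherwise $D_i$ is disjoint from R, and Lemma 4 gives

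$$y_i\le x_i+4K\delta^2\ell_{i-1}|x_i|. \tag{3}$$

1°. Here $\sum_iy_i=F(R\cup C_m)-F(R)\ge0$. Now use (3).

2°. Let $r_i$ be one if $D_i\subseteq R$ and zero otherwise. Put $\theta_i=1-4K\delta^2|x_i|\in[0,1]$. Since $\ell_i=\ell_{i-1}+x_i-y_i$, in both cases

$$\ell_i\ge\theta_i\ell_{i-1}+r_ix_i.$$

Because $\ell_0\ge0$ and $\ell_m=0$, iteration gives $0\ge\sum_ir_ix_i\prod_{j>i}\theta_j$. By Lemma 1, each product lies in $[1-\kappa,1]$. Hence $0\ge\sum_ir_i(x_i-\kappa|x_i|)$. ∎

**Exact Conclusions from Inexact Inequalities.** The error terms in Lemma 5 involve only the blocks that occur in the main terms. The inequalities are therefore homogeneous in the indicator vector of those blocks. The next result exploits this by a relaxation method of the perceptron type.

**Lemma 6. Finding a Zero Coordinate.** *Let P be a poset with at most n elements, let $0<\gamma\le1$, and let $\mathcal Z$ be a set of increasing zero-one vectors on P. Suppose a subroutine returns, for each linear extension of P, a vector $c\in[-1,1]^P$ such that*

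$$\sum_{D\in P}c_D\le-\gamma\qquad\text{and}\qquad\sum_{D\in J}c_Dz_D\ge0$$

*for each initial segment J of the extension and each $z\in\mathcal Z$. Then with $O(n^4/\gamma^2)$ calls and $O(n^7/\gamma^2)$ other operations one can find $D\in P$ such that $z_D=0$ for all $z\in\mathcal Z$.*

*Proof.* Maintain $y\in\Re^P$ with $y\cdot z\ge0$ for all $z\in\mathcal Z$, starting with $y=0$. Let $y^+$ be its positive part. Stop when $y_D<-\sum_Ey_E^+$ for some D. Such a D has the required property.

Put $\tau=\gamma/(2n)$ and $\Psi(y)=\sum_D\big(y_D+\tfrac12(y_D^+)^2\big)$. Then

$$\Psi(y+v)\le\Psi(y)+\sum_D(1+y_D^+)v_D+\tfrac12\|v\|^2. \tag{4}$$

Until the method stops, replace y by $y+v$, with v chosen as follows.

(a) Suppose $y_D^+>y_{D'}^++\tau$ for some $D\prec D'$. Let $v_D=-\tau/2$ and $v_{D'}=\tau/2$, with v zero elsewhere. Since each $z\in\mathcal Z$ is increasing, $v\cdot z\ge0$. By (4), Ψ falls by at least $\tau^2/4$.

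(b) Otherwise put $u_D=1+\max_{E\preceq D}y_E^+$. Then u is increasing and $1+y_D^+\le u_D\le1+y_D^++\tau$. Call the subroutine with a linear extension along which u increases, and put $v_D=\tau c_D/u_D$. The weights $1/u_D$ are positive and decrease along the extension, so summation by parts gives $v\cdot z\ge0$ for all $z\in\mathcal Z$. Also

$$\sum_D(1+y_D^+)v_D\le\tau(-\gamma+n\tau)=-n\tau^2$$

and $\|v\|^2\le n\tau^2$. By (4), Ψ falls by at least $n\tau^2/2$.

Before the method stops, $\sum_Dy_D\ge-n\sum_Dy_D^+$, whence $\Psi(y)\ge-n^3/2$. Since $\Psi(0)=0$, there are $O(n^5/\gamma^2)$ steps of type (a) and $O(n^4/\gamma^2)$ steps of type (b). Each takes $O(n^2)$ operations apart from the call. ∎

**Theorem 7. Minimization of Nearly Subadditive Functions.** *Put $\Lambda=16KW^2$ and $k=\lfloor\Lambda\Gamma^2\rfloor$. A minimizer of a nearly subadditive function on $2^V$ can be found deterministically with $O(n^{2k+7})$ evaluations and $O(n^{2k+9})$ other operations. If $2^V$ is known to have mesh at most $1/(\Lambda\Gamma)$, then $O(n^7)$ evaluations and $O(n^9)$ other operations suffice. The implied constants depend only on Γ and K.*

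*Proof.* By Lemma 3, it suffices to minimize F over an interval I of mesh at most $1/(\Lambda\Gamma)$ within the last two bounds.

Maintain a sublattice $L\subseteq I$ that contains $\operatorname{argmin}F(I)$, starting with $L=I$. Below, "minimizer" means a member of $\operatorname{argmin}F(I)$ and "block" means a block of L. Compute $\eta=\eta(L)\le1$. If $\eta=0$, then F is constant on L by Lemma 2, so each member of L is a minimizer. Suppose then that $\eta>0$. We find a condition that all minimizers satisfy and some member of L violates.

*Choice of sublattice.* If $\Lambda\Gamma^2\eta\le1$, put $M=L$ and $\delta=\Gamma\eta$. Otherwise put $M=I$ and $\delta=1/(\Lambda\Gamma)$. In both cases $L\subseteq M\subseteq I$, the mesh of M is at most δ, and $\Lambda\delta^2\le\eta$. Hence $\kappa\equiv4KW\delta^2$ satisfies

$$\kappa W\le\eta/4. \tag{5}$$

In particular, Lemma 5 applies to M and each minimizer.

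*Two deductions.* Suppose $S\subset U$ are in L.

(A) If $F(S)-F(U)\ge\eta/2$, one can find a block in $U\setminus S$ that lies in each minimizer containing S.

(B) If $F(U)-F(S)\ge\eta/2$, one can find a block in $U\setminus S$ that is disjoint from each minimizer contained in U.

To prove (A), let P be the poset of blocks in $U\setminus S$. For each minimizer $R\supseteq S$, put $z_D=1$ if D is disjoint from R and $z_D=0$ otherwise. These vectors are increasing, and we let $\mathcal Z$ consist of them.

A linear extension of P gives a maximal chain of L from S to U. Refine it to a maximal chain of M from S to U, and denote the increments of F along the latter by $x_i$. Put

$$c_D=\frac1{2\Gamma\eta}\sum_i(x_i+\kappa|x_i|),$$

where the sum is over the steps that add parts of D. By Lemmas 1 and 2 and (5),

$$|c_D|\le\frac{\Gamma\eta+\eta/4}{2\Gamma\eta}\le1\qquad\text{and}\qquad\sum_Dc_D\le\frac{-\eta/2+\eta/4}{2\Gamma\eta}=-\frac1{8\Gamma}.$$

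The inequalities for initial segments follow from 1° of Lemma 5, applied to initial parts of the chain. So Lemma 6 with $\gamma=1/(8\Gamma)$ finds the required block.

To prove (B), reverse the order of P. For each minimizer $R\subseteq U$, put $z_D=1$ exactly when $D\subseteq R$. A linear extension is now an order in which to delete blocks from U. Define c with $-x_i$ in place of $x_i$, and apply 2° of Lemma 5 to final parts of the chain. The rest of the argument is unchanged.

*A new condition.* Some block D satisfies one of the following two equations.

First suppose $\eta=F(D^{\downarrow})-F(D^{\downarrow}\setminus D)$.

- If $F(D^{\downarrow})-F(\top)\ge\eta/2$, then (A) gives a block $D'$ outside $D^{\downarrow}$ that lies in each minimizer containing D. The member $D^{\downarrow}$ violates this implication.
- If not, then $F(\top)-F(D^{\downarrow}\setminus D)\ge\eta/2$, and (B) gives a block disjoint from all minimizers. The member ⊤ violates this condition.

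Next suppose $\eta=F(D^{\uparrow})-F(D^{\uparrow}\cup D)$.

- If $F(D^{\uparrow})-F(\bot)\ge\eta/2$, then (B) gives a block $D'\subseteq D^{\uparrow}$ such that each minimizer containing $D'$ contains D. The member $D^{\uparrow}$ violates this implication.
- If not, then $F(\bot)-F(D^{\uparrow}\cup D)\ge\eta/2$, and (A) gives a block contained in all minimizers. The member ⊥ violates this condition.

Express the new condition by representatives of the blocks, add it to the list defining L, and repeat. There are only $n^2+n$ possible conditions, so at most that many rounds. Each round takes $O(n^5)$ evaluations and $O(n^7)$ other operations. ∎

## 3. Sub∗ Functions

Let T be a proper compact interval in ℜ and J an open interval containing T. Let ∗ be a real-valued operation on J, and write $p(t,\tau)=t*\tau$. Products are only compared with one another, so they need not lie in T. Subscripts denote partial derivatives.

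**Regular Operations.** Call ∗ *regular* on T if p is continuously differentiable with $p_1,p_2>0$ on $J\times J$ and one of the following holds.

- (i) ∗ is commutative and p is four times continuously differentiable.
- (ii) $p_1(t,t)\ne p_2(t,t)$ for each $t\in T$.

The *scale* of ∗ is the function g with $g'>0$ that maps T onto $[0,1]$ and is determined as follows. In case (ii), g is affine. In case (i), g solves

$$\frac{g''(t)}{g'(t)}=\frac{p_{11}(t,t)-p_{12}(t,t)}{p_1(t,t)}. \tag{6}$$

The *dual* of a function F on $2^V$ is the function $X\mapsto F(V\setminus X)$.

**Lemma 8. Sub∗ Functions that are Nearly Subadditive.** *Suppose ∗ is regular on T with scale g. There are constants Γ and K, depending only on ∗ and T, such that $g\circ f$ is nearly subadditive for each sub∗ function $f:2^V\to T$. In case (ii) with $p_1>p_2$ on the diagonal, this holds for the dual of $g\circ f$ instead.*

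*Proof.* Put $F=g\circ f$ and $\varphi(x,y)=p(g^{-1}(x),g^{-1}(y))$. For a pair $(X,Y)$, put $r=F(X\cap Y)$. The sub∗ inequality reads

$$\varphi(r+b+a',\,r)\le\varphi(r+b,\,r+a). \tag{7}$$

Subtract $\varphi(r+b,r)$ from both sides. The mean value theorem gives

$$a'\varphi_1(\xi)\le a\,\varphi_2(\xi') \tag{8}$$

for some $\xi,\xi'\in[0,1]^2$. So (1) holds, with Γ the ratio of the largest to the smallest value taken by $\varphi_1$ and $\varphi_2$ on $[0,1]^2$.

Put $b'=F(X\cup Y)-F(Y)$, so $a'-a=b'-b$. By (1) for $(X,Y)$ and for $(Y,X)$,

$$a'-a\le\Gamma\min(|a|,|b|).$$

Thus for each $\rho>0$, (2) holds with $K=\Gamma/\rho^3$ whenever $|a|$ or $|b|$ exceeds ρ. It remains to prove (2) when $|a|,|b|\le\rho$, for some $\rho>0$ depending only on ∗ and T.

*Case* (i). Here g and φ are $C^4$ and φ is symmetric. Differentiating $p(t,\tau)=\varphi(g(t),g(\tau))$ shows that on the diagonal

$$\frac{p_{11}-p_{12}}{p_1}=\frac{(\varphi_{11}-\varphi_{12})\,g'}{\varphi_1}+\frac{g''}{g'}.$$

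So (6) gives $\varphi_{11}=\varphi_{12}=\varphi_{22}$ there. The function $d\mapsto\varphi(m+d,m-d)$ is therefore even with vanishing second derivative at zero. Hence, uniformly for m in compact sets,

$$\varphi(m+d,m-d)=\varphi(m,m)+O(d^4). \tag{9}$$

For $r\in[0,1]$ and $|a|,|b|\le\rho$ with ρ small, the implicit function theorem defines a $C^4$ function $w(r,a,b)$ by

$$\varphi(r+a+b+w,\,r)=\varphi(r+b,\,r+a).$$

By (7), $a'\le a+w$. By symmetry of φ, $w=0$ whenever $ab=0$. Hence $w=ab\,v$, where

$$v(r,a,b)=\int_0^1\!\!\int_0^1w_{ab}(r,\lambda a,\nu b)\,d\lambda\,d\nu$$

is $C^2$.

The pairs $(r+a+b,r)$ and $(r+b,r+a)$ have the same midpoint. So (9) and the positivity of $\varphi_1$ give $w=O((|a|+|b|)^4)$. It follows that the constant and linear terms of v in $(a,b)$ vanish at the origin. The second derivatives of v are bounded uniformly in r, so $|v|\le K(a^2+b^2)$ for some K. This proves (2).

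*Case* (ii). The difference $p_2-p_1$ has one sign on the diagonal. The dual of a sub∗ function satisfies the corresponding inequality for the operation $(t,\tau)\mapsto\tau*t$. So assume that $p_2>p_1$ on the diagonal.

Choose ρ so that $\varphi_2(\xi')>\varphi_1(\xi)$ whenever all coordinates of ξ and ξ′ lie within $2\rho$ of a common point of $[0,1]$. Suppose $|a|,|b|\le\rho$ and $b\le0$. Inequality (8) for $(Y,X)$ reads $b'\varphi_1(\xi)\le b\,\varphi_2(\xi')$, so $b'\le0$.

If $a'>a$, then $b<b'\le0$. All coordinates of ξ and ξ′ then lie within $2\rho$ of r, whence $b'\le b$, a contradiction. So $a'\le a$. ∎

The main result is now immediate from Theorem 7 and Lemma 8, since g is strictly increasing and Lipschitz on T.

**Theorem 9. Minimization of Sub∗ Functions.** *Suppose ∗ is regular on T with scale g. There are an integer k and a number $\epsilon>0$, depending only on ∗ and T, with the following properties.*

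1° *A deterministic algorithm finds an exact minimizer of each sub∗ function $f:2^V\to T$ with $O(n^{2k+7})$ evaluations of f and g and $O(n^{2k+9})$ other operations.*

2° *For sub∗ functions that change by at most ε when one element is added, $O(n^7)$ evaluations and $O(n^9)$ other operations suffice.* ∎

These bounds do not depend on how close together the values of f are.

Monotonicity of ∗ alone is not enough. The function that is zero at one set and one elsewhere is subjoin, i.e., sub∗ with ∗ the maximum. Finding its minimizer deterministically takes $2^n-1$ evaluations in the worst case. Among smooth operations with positive partial derivatives, Theorem 9 omits only the noncommutative ones whose two partial derivatives agree somewhere on the diagonal.

**Sub∗ Functions that are not Subadditivizable.** One might suspect that the functions in Theorem 9 are subadditivizable after all, perhaps by a transformation that depends on the function. The next result shows that, for analytic commutative operations, this is true of all of them only in the evident case. Its three equations are a form of the classical closure conditions of web geometry (Blaschke and Bol, 1938).

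**Theorem 10. Characterization of Additive Operations.** *Suppose ∗ is regular on T, commutative and real analytic, with scale g. The following are equivalent.*

1° *On $T\times T$, $t*\tau$ is a strictly increasing function of $g(t)+g(\tau)$.*

2° *Each sub∗ function from a lattice to T is subadditivizable.*

3° *Each sub∗ function from the subsets of a five-element set to T is subadditivizable.*

*Proof.* 1° ⇒ 2° ⇒ 3°. If 1° holds, then $g\circ f$ is subadditive for each sub∗ function f.

3° ⇒ 1°. Suppose 1° is false. With φ as in Lemma 8, define the analytic mean $\mu=\mu(x,y)$ by $\varphi(\mu,\mu)=\varphi(x,y)$. It is symmetric and is not the arithmetic mean. So by (9) there are an even integer $q\ge4$ and an analytic function $c\not\equiv0$ with

$$\mu(m+d,m-d)=m+c(m)d^q+O(d^{q+2}).$$

Fix $m\in(0,1)$ with $c\equiv c(m)\ne0$. For small $h>0$, put $x_1=m$ and $x_2=m+h$. Define $x_0$, $x_3$ and $x_4$ by

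$$\mu(x_0,x_2)=\mu(x_1,x_1),\qquad\mu(x_1,x_3)=\mu(x_2,x_2),\qquad\mu(x_1,x_2)=\mu(x_0,x_4). \tag{10}$$

Up to terms $o(h^q)$,

$$x_0=m-h-2ch^q,\qquad x_3=m+2h-2ch^q,$$

$$x_3-x_4=2ch^q\big((3/2)^q-(1/2)^q-2\big).$$

Since $q\ge4$, it follows that $x_3\ne x_4$ for small h.

Let $V=\{1,\dots,5\}$. For $X\subseteq V$, put $j=|X\cap\{1,2,3\}|$ and $l=|X\cap\{4,5\}|$. If $j\ne1$, set

$$F(X)=m-h\big(100(j-1)^2+10(j-1)l+l^2\big).$$

The sets with $j=1$ form three squares $\{i\},\{i,4\},\{i,5\},\{i,4,5\}$, for $i=1,2,3$. If $x_4<x_3$, give the bottom and top of the i-th square the two arguments on the left of the i-th equation in (10), and give its middle sets the two arguments on the right. If $x_4>x_3$, interchange left and right. For small h, F takes values in $[0,1]$.

We claim that $f=g^{-1}\circ F$ is sub∗. By (10), the sub∗ inequality holds with equality on the three squares. To treat the other pairs, consider the numbers

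$$F(Z\cup\{u\})+F(Z\cup\{v\})-F(Z)-F(Z\cup\{u,v\}) \tag{11}$$

for distinct $u,v\notin Z$.

- If $\{u,v\}=\{4,5\}$, then (11) is $O(h^4)$ on the three squares and $2h$ elsewhere.
- If $u,v\le3$, then (11) is at least $190h$.
- Suppose $u\le3<v$. Adding v changes F by at least $7h$ when $j=0$, by at most $4h$ in absolute value when $j=1$, by $-11h$ or $-13h$ when $j=2$, and by at most $-21h$ when $j=3$. So (11) is at least $3h$.

For incomparable X and Y, the number $F(X)+F(Y)-F(X\cap Y)-F(X\cup Y)$ is a sum of terms (11), one for each $u\in X\setminus Y$ and $v\in Y\setminus X$. Unless X and Y are the middle sets of one of the three squares, this sum is at least h for small h. On the image of F, μ differs from the arithmetic mean by $O(h^4)$. This proves the claim.

Finally, suppose $G\circ F$ is subadditive with G strictly increasing. If $x_4<x_3$, the three squares give

$$G(x_0)+G(x_2)\le2G(x_1),\qquad G(x_1)+G(x_3)\le2G(x_2),$$

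$$G(x_1)+G(x_2)\le G(x_0)+G(x_4).$$

Adding these gives $G(x_3)\le G(x_4)$, a contradiction. If $x_4>x_3$, all the inequalities are reversed, with the same result. So f is not subadditivizable. ∎

**Example.** Let T be a proper compact interval of positive numbers. The Heronian mean $(t+\sqrt{t\tau}+\tau)/3$, the logarithmic mean $\int_0^1t^\lambda\tau^{1-\lambda}d\lambda$ and the arithmetic-geometric mean are analytic and commutative, with positive partial derivatives. By (6), their scales are affine functions of $t^{2/3}$, $t^{1/3}$ and $t^{1/2}$ respectively.

None of the three is the power mean of the corresponding order. Indeed, equality on $T\times T$ would extend by analyticity to all positive t and τ, and the limits as $\tau\downarrow0$ differ. So by Theorem 10, each of these means has sub∗ functions that no change of scale makes subadditive. By Theorem 9, all their sub∗ functions from $2^V$ to T can nevertheless be minimized in polynomial time.
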